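# (HO)RPO with Algebraic Statuses: a Computability Ordering Compatible with AC on Base Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blanqui showed that the least fixpoint of the computability closure yields an ordering on simply typed λ-terms containing the higher-order recursive path ordering. In this ordering, as in the later computability path ordering (CPO), recursive calls are compared lexicographically or as multisets, and neither comparison is compatible with associativity. We allow a third kind of status. A finite precedence class, whose symbols have results and accessible arguments of base type only, may be given any well-ordered algebra whose operations are strictly monotone and exceed their arguments. For symbols of fixed arity, we prove that the resulting ordering contains βη-reduction and is well-founded modulo the equations valid in these algebras. This covers associative-commutative symbols on base types at any place in the precedence, non-linear equations such as distributivity, and Knuth–Bendix or polynomial comparisons inside a class. With the usual statuses, the ordering contains core CPO and Blanqui's ordering, after two necessary corrections to the latter. We also show that the totality of the algebras cannot be dropped.

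**Keywords:** termination, path ordering, λ-calculus, rewriting modulo equations.

## 1 Introduction

This paper is about the termination of β-reduction combined with higher-order rewrite rules, when terms are taken modulo a set $E$ of equations. Rules are applied by first-order matching, and equations may be used anywhere between two steps. The main example is associativity and commutativity (AC). Sums, logical connectives and choice operators are AC, and they commute with binders through rules such as
$$\Sigma(P)+\Sigma(Q)\to\Sigma(\lambda y\,(Py+Qy)).$$

Without equations, path orderings are well developed. Jouannaud and Rubio [12] extended the recursive path ordering (RPO) [9] to an ordering on λ-terms, HORPO. Blanqui [4] included HORPO in an ordering HORCO, defined as a fixpoint of the computability closure. The two approaches were then merged into CPO [7], which has since been adapted to βη-normal forms [15]. All these orderings use lexicographic or multiset statuses.

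For first-order terms, AC-compatible path orderings go back to Bachmair and Plaisted [1] and culminate in Rubio's AC-RPO [17]. Less is known at higher order. Walukiewicz [19] gave an AC-compatible ordering on β-normal η-long terms. It extends a predecessor of HORPO and does not deal with separate β-steps. The computability closure was adapted to equations in [2, 5], with details in [6]. As explained in [5, Section 6], for higher-order rules these arguments concern rewriting with *matching* modulo $E$, where no equation is applied above the redex. To our knowledge, no version of HORPO, HORCO or CPO has been shown well-founded on AC-equivalence classes.

We obtain one from a more general result. We let the status of a finite precedence class of first-order symbols be a well-ordered, strictly monotone algebra with the subterm property. The algebra interprets that class only. Larger symbols, smaller symbols, application and abstraction receive no interpretation. This distinguishes our approach from functional interpretations [16], the weighted path order [20] and the higher-order semantic path ordering [8], whose semantic ingredient must handle whole terms.

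Theorem 18 states that the fixpoint of the computability closure remains well-founded with these statuses, modulo the equations valid in the algebras. Theorem 19 states that it contains the ordering of each algebra, together with HORCO and core CPO, their status rule being used on the lexicographic and multiset classes. Even without equations, it proves the termination of systems that no instance of HORCO or core CPO can orient (Example 4).

We work with simple types and symbols of fixed arity. The symbols of an algebraic class must have arguments and result of base type, and all their arguments must be accessible. This is automatic for an AC symbol on a base type. We make no claim of decidability, nor of inclusion of the two extensions of core CPO given in [7].

The proof rests on two new ingredients. First, the algebra can be replaced by one in which the value of every operation is a limit of large cofinality (Lemma 4). Second, we slow down the inductive construction of computable terms according to this algebra. Stopping the construction at the value of an operation then gives another notion of computability (Lemma 13), for which all smaller symbols are still computable. Hence no λ-term built with these symbols can make up for a decrease in the algebra.

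## 2 First-order case

We begin with the statuses, which involve first-order terms only.

Let $\mathcal F$ be a set of symbols with fixed arities. Let $\ge_{\mathcal F}$ be a *precedence*: a quasi-ordering on $\mathcal F$ with a well-founded strict part. Its equivalence classes are called *classes*. For a class $K$, a *$K$-term* is built from variables and symbols of $K$. A term is *$K$-headed* if its top symbol is in $K$.

**Definition 1 (Algebra).** A *$K$-algebra* is a non-empty well-ordered set $A$ with no greatest element, equipped with a map $f_A:A^n\to A$ for each $f\in K$ of arity $n$. Each $f_A$ must be strictly increasing in every argument and satisfy $f_A(\vec a)>a_i$ for all $i$.

For $K$-terms, we write $l=_Ar$ (resp. $l>_Ar$) if the equality (resp. inequality) holds under every valuation. A *value* of $A$ is an element of the form $f_A(\vec a)$.

**Definition 2 (Status).** Each class $K$ is of one of two kinds.

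- A *plain* class has a multiset or a lexicographic status. The lexicographic comparison goes in a fixed direction, and requires the arities in $K$ to be bounded. We write $>_{\rm stat}$ for the corresponding extension of a relation $>$ to tuples.
- An *algebraic* class is finite. It comes with a $K$-algebra $A_K$ and a set $E_K$ of equations $l=r$ between non-variable $K$-terms such that $l=_{A_K}r$.

Let $E$ be the union of the sets $E_K$.

By strict monotonicity, the two sides of an equation of $E$ have the same variables. Here are some algebraic statuses.

- A single binary symbol can be interpreted as addition on the positive integers. Then $E_K$ may contain associativity, commutativity, or both.
- Ground terms ordered by a total Knuth–Bendix ordering form an algebra. So do AC-classes of ground terms ordered by AC-RPO with a total precedence [17]. (Add symbols if needed, so that there are infinitely many ground terms.)
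- A system is *totally terminating* [11] if it is oriented by strictly increasing operations on a well-ordered set $A$. These satisfy $f_A(\vec a)\ge a_i$. Order $A\times\mathbb N$ lexicographically and use $1+\sum n_i$ on the second component. This gives an algebra in our sense that orients the same rules.

The multiset status is unsound modulo AC. Take constants $a>_{\mathcal F}b$ and let $t=a+a$. In RPO,
$$(a+t)+a>(b+t)+(b+t).$$
Modulo AC, the right-hand side is $((a+t)+a)+(b+b)$, which contains the left-hand side.

An algebra is not directly suitable for measuring terms. A left-hand side must dominate arbitrarily large contexts of smaller symbols placed above its recursive calls, so we need a lot of room just below each value. To create it, we use the following form of Dershowitz's argument [9].

**Lemma 3.** Consider finitely many families of operations $(h^\xi)_\xi$ on a linearly ordered set. Each family has a fixed arity, possibly zero, and is indexed by a well-ordered set. Assume that $h^\xi(\vec a)$ is weakly increasing in $\xi$ and in each $a_i$, and that $h^\xi(\vec a)\ge a_i$. Then the elements denoted by closed terms form a well-ordered set.

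**Proof.** Compare two labels $h^\xi$ only if they belong to the same family, and then by their indices. This is a well-quasi-ordering. By Kruskal's theorem [13], every infinite sequence of closed terms contains a term that is homeomorphically embedded in a later one, with labels weakly increasing. By induction on the embedding, the earlier term denotes an element no greater than the later one. So there is no infinite descending sequence. ∎

**Lemma 4 (Spacing).** Let $K$ be finite, $A$ a $K$-algebra and $\kappa$ an infinite regular cardinal. There is a $K$-algebra $W$ such that:

- **(W1)** $l=_Ar$ implies $l=_Wr$, and $l>_Ar$ implies $l>_Wr$;
- **(W2)** every subset of $W$ of cardinality less than $\kappa$ has a strict upper bound;
- **(W3)** if $\delta$ is a value of $W$, every set of fewer than $\kappa$ elements smaller than $\delta$ has a strict upper bound smaller than $\delta$.

The first step of the proof is the compactness argument of Endrullis, Ferreira and van Raamsdonk [10, Lemma 8], with a second family of constants. Lexicographic products of algebras appear in [11]. The new point is (W3).

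**Proof.** *Step 1.* There is a model $M$ of the first-order theory of $(A,<,(f_A)_{f\in K})$ with elements $c_\xi$ and $m_\xi$, for $\xi<\kappa$, such that:

- $c_\xi$ exceeds every closed term over $K\cup\{c_\eta\mid\eta<\xi\}$;
- $m_\xi$ exceeds every closed term over $K\cup\{c_\eta\mid\eta<\kappa\}$;
- $m_\xi>m_\eta$ whenever $\xi<\eta$.

This follows by compactness. Since $A$ has no greatest element, finitely many of these conditions can be met in $A$ by choosing the $c_\xi$ by increasing index, then the $m_\xi$ by decreasing index.

Let $C\subseteq M$ be generated by the $c_\xi$ under the operations. It is well-ordered by Lemma 3. As $\kappa$ is regular, any set of fewer than $\kappa$ elements of $C$ lies below some $c_\xi$.

*Step 2.* Let $P$ be the set of pairs $(a,\varphi)$ with $a\in C$, $\varphi:C\to M$, and $\varphi(c)=a$ for all $c>a$. Put $(a,\varphi)<(b,\psi)$ if either $a<b$, or $a=b$, $\varphi\ne\psi$ and $\varphi(c)>\psi(c)$ at the least $c$ where they differ. The reversal in the second case is deliberate. This ordering is linear because $C$ is well-ordered.

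Define operations coordinatewise:
$$f_P((a_1,\varphi_1),\dots,(a_n,\varphi_n))=\big(f_M(\vec a),\ c\mapsto f_M(\varphi_1(c),\dots,\varphi_n(c))\big).$$
If the result is $(a,\varphi)$, then $a>a_i$ for all $i$. Hence
$$\varphi(c)=a\quad\text{for all }c\ge a.\tag{1}$$
In particular the result is in $P$.

Each $f_P$ is strictly increasing: when one argument changes, the result changes at exactly the same coordinates and in the same directions. The equations valid in $A$ hold at every coordinate. The strict inequalities valid in $A$, including $f(\vec x)>x_i$, hold at the first coordinate.

*Step 3.* For $p=(a,\varphi)\in P$ and $\xi<\kappa$, let $p^\xi$ be obtained by changing $\varphi(a)$ into $m_\xi$. Then $p^\xi$ is strictly increasing in $\xi$. It is weakly increasing in $p$, since two elements with first coordinate $a$ agree at all $c>a$. If $\delta=f_P(\vec p)$, then $\delta^\xi<\delta$, by (1) and $m_\xi>a$.

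Put $f^\xi(\vec p)=f_P(\vec p)^\xi$ for $\xi<\kappa$, and $f^\kappa=f_P$. Let $W$ be generated by all these operations from the constants $(c_\xi,\,c\mapsto c_\xi)$. By Lemma 3, $W$ is well-ordered. Equipped with the operations $f_P$, it satisfies (W1) by Step 2 and (W2) by Step 1.

For (W3), let $\delta=(a,\varphi)$ be a value and let $q=(b,\psi)\in W$ be smaller than $\delta$. If $b<a$, or if $\psi$ and $\varphi$ first differ below $a$, then $q<\delta^0$. Otherwise $b=a$ and they differ at $a$ only. By construction of $W$, $\psi(b)$ is either $b$ or some $m_\xi$. By (1) it is some $m_\xi$, so $q=\delta^\xi<\delta^{\xi+1}$. Thus the increasing sequence $(\delta^\xi)_{\xi<\kappa}$ is cofinal below $\delta$, and (W3) follows from the regularity of $\kappa$. ∎

## 3 Preliminaries to the higher-order case

Simple types are built with $\Rightarrow$ from a set $\mathcal B$ of base types. We fix a quasi-ordering $\ge_{\mathcal B}$ on $\mathcal B$ with a well-founded strict part, and call its equivalence classes *groups*.

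In order to cover CPO, we let reductions decrease types. We fix a strict ordering $>_{\mathbb T}$ on types, with reflexive closure $\ge_{\mathbb T}$, such that:

- **(T1)** $T\Rightarrow U>_{\mathbb T}U$;
- **(T2)** the least transitive relation $\gg$ containing $>_{\mathbb T}$ and all pairs $(T\Rightarrow U,\,T)$ is well-founded;
- **(T3)** if $T\Rightarrow U>_{\mathbb T}V$, then either $U\ge_{\mathbb T}V$, or $V=T\Rightarrow U'$ with $U>_{\mathbb T}U'$;
- **(T4)** if $\mathsf B\in\mathcal B$ and $\mathsf B>_{\mathbb T}U$, then every base type occurring in $U$ is $<_{\mathcal B}\mathsf B$.

Conditions (T1)–(T3) define the *admissible* orderings of [7]. Any such ordering satisfies (T4) if we take for $>_{\mathcal B}$ the restriction of $\gg$. Conversely, for any $\ge_{\mathcal B}$, the ordering generated by (T1) satisfies all four conditions.

Each symbol has a declaration $f:T_1\times\dots\times T_n\to T$, where $T$ may be an arrow type. There are infinitely many variables of each type. Terms are the well-typed expressions $x$, $\lambda x\,t$, $tu$ and $f(t_1,\dots,t_n)$. The last ones are *symbol-headed*. The type of $t$ is $\tau(t)$. An occurrence in a type is *positive* if it lies to the left of an even number of the arrows above it, and *negative* otherwise.

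**Definition 5 (Accessible arguments).** For $f:\vec T\to\mathsf B$ with $\mathsf B\in\mathcal B$, let $\mathrm{Acc}(f)$ be the set of indices $i$ such that every base type in $T_i$ is $\le_{\mathcal B}\mathsf B$, and those equivalent to $\mathsf B$ occur only positively. If $f$ returns an arrow type, $\mathrm{Acc}(f)=\emptyset$.

We assume from now on that **the symbols of algebraic classes have arguments and result of base type, and that all their arguments are accessible**. The $K$-terms and equations we consider are well-typed, with variables of base type. Algebras ignore types.

**Terms are identified modulo α-conversion and $E$.** Types, free variables and substitution remain well defined. An equation can apply at the root only of a term headed by an algebraic symbol, so every other term has a unique top constructor and unique immediate subterms, up to renaming. For $K$ algebraic, being $K$-headed is well defined, but a $K$-headed term may have several *decompositions* $f(\vec t)$.

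**Definition 6 (Reduction).** A *rule* is a pair $(s,u)$ such that $s$ is symbol-headed, $\mathrm{FV}(u)\subseteq\mathrm{FV}(s)$ and $\tau(s)\ge_{\mathbb T}\tau(u)$. For a set $R$ of rules, the relation $\to_R$ is defined inductively in Figure 1. We write it $\to$ when $R$ is understood.

---

**Figure 1: Reduction.** In every conclusion $s\to v$, both terms are well-typed and $\tau(s)\ge_{\mathbb T}\tau(v)$. We write $v\in D(t,u)$ if $t\to^+v$, $u\to^*v$ or $tu\to^+v$.

$$
\begin{array}{lll}
(\text{rule}) & s\sigma\to u\sigma & \text{if }(s,u)\in R\\
(\text{fun}) & f(\vec a,t,\vec b)\to f(\vec a,t',\vec b) & \text{if }t\to t'\\
(\beta) & (\lambda x\,t)u\to t\{x\mapsto u\}\\
(@\text{right}) & tu\to tu' & \text{if }u\to u'\\
(@\text{sub}) & tu\to v & \text{if }v\in D(t,u)\\
(@\text{app}) & tu\to vw & \text{if }v,w\in D(t,u)\\
(@\text{cst}) & tu\to\lambda y\,v & \text{if }v\in D(t,u),\ y\notin\mathrm{FV}(v)\\
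(\eta) & \lambda x\,(tx)\to t & \text{if }x\notin\mathrm{FV}(t)\\
(\lambda\text{sub}) & \lambda x\,t\to v & \text{if }t\to^*v,\ x\notin\mathrm{FV}(v)\\
(\lambda\text{lam}) & \lambda x\,t\to\lambda x\,v & \text{if }t\to^+v\\
(\lambda\text{cst}) & \lambda x\,t\to\lambda y\,v & \text{if }\lambda x\,t\to^+v,\ y\notin\mathrm{FV}(v),\ \tau(x)\ne\tau(y)
\end{array}
$$

---

The clauses for applications and abstractions are modelled on those of CPO. A *reduct* always means a one-step reduct. Variables have none. In the rest of this section, $R$ is an arbitrary set of rules.

**Lemma 7.**

1. The relation $\to$ is stable by substitution and creates no free variable.
2. Steps between terms of the same type are stable by context.
3. Let $t:U\Rightarrow V$ and $t\to t'$. Either $tu\to t'$ for all $u:U$, or $t'$ has domain $U$ and $tu\to t'u$ for all $u:U$.

**Proof.** Item 1 is by induction on derivations. Item 2 follows from (fun), (@right), (@app) and (λlam). For item 3, use (@sub) if $V\ge_{\mathbb T}\tau(t')$. Otherwise (T3) gives $\tau(t')=U\Rightarrow V'$ with $V\ge_{\mathbb T}V'$, and (@app) applies. ∎

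### 3.1 Interpretation of types

Base types are interpreted as least fixpoints, after Mendler [14] and as in [4]. We add a parameter: a set of terms that are forbidden to be computable.

**Definition 8 (Computability).** A family $X$ of sets $X(\mathsf B)$ of terms of type $\mathsf B$ is extended to all types by
$$[\![\mathsf B]\!]_X=X(\mathsf B),\qquad[\![U\Rightarrow V]\!]_X=\{t:U\Rightarrow V\mid\forall u\in[\![U]\!]_X,\ tu\in[\![V]\!]_X\}.$$
Let $N$ be a set of symbol-headed terms of base type. Let $F_N(X)(\mathsf B)$ be the set of terms $t:\mathsf B$ such that:

- $t\notin N$;
- every reduct $t'$ of $t$ is in $[\![\tau(t')]\!]_X$;
- $t_i\in[\![\tau(t_i)]\!]_X$ for every decomposition $t=g(\vec t)$ and every $i\in\mathrm{Acc}(g)$.

We define $I_N$ by induction on groups. On a group $S$, it is the least fixpoint of $F_N$, the types below $S$ being already interpreted by $I_N$.

A term $t$ is *$N$-computable* if $t\in[\![\tau(t)]\!]_{I_N}$. A symbol $f$ is *$N$-computable* if $f(\vec t)$ is $N$-computable whenever all the $t_i$ are.

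This fixpoint exists. By induction on $T$, the set $[\![T]\!]_X$ increases (resp. decreases) with the restriction of $X$ to $S$ when the types of $S$ occur only positively (resp. negatively) in $T$. By (T4) and Definition 5, the types used in $F_N(X)(\mathsf B)$ for $\mathsf B\in S$ contain only base types below $S$ and positive occurrences of types of $S$. So $F_N$ is monotone.

### 3.2 Computability properties

A term is *neutral* if it is a variable, an application, or a symbol-headed term of arrow type. The next lemma adapts the corresponding properties in [7]. What matters here is that it holds for every $N$.

**Lemma 9.** For every $N$, the $N$-computable terms have the following properties.

- **(C1)** They are strongly normalizing.
- **(C2)** Their reducts are computable.
- **(C3)** A neutral term whose reducts are all computable is computable. In particular, variables are computable.
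- **(C4)** If $t\{x\mapsto u\}$ is computable for all computable $u:\tau(x)$, then $\lambda x\,t$ is computable.

**Proof.** We use induction along $\gg$ on the type $T$ of the term concerned, which is $\lambda x\,t$ in (C4). Once (C2) is known at $T$, a reduction sequence that starts from a computable term and leaves the type $T$ reaches a computable term of smaller type, and is finite. So for (C1) we only consider sequences that stay in $T$.

Let $T$ be a base type. Then (C2) and (C3) follow from the fixpoint equation. In the transfinite iteration of $F_N$, a term appears strictly after its reducts of the same type, which gives (C1).

Now let $T=U\Rightarrow V$. Variables of type $U$ are computable. Property (C2) follows from Lemma 7(3) and (C2) at $V$. An infinite sequence from $t$ within $T$ yields one from $tx$, which gives (C1). We next prove:

> (∗) Let $s:T$ have only computable reducts. If $s=\lambda x\,t$, assume also the hypothesis of (C4). Then $s$ is computable.

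We show that $su$ is computable for every computable $u$, by induction on $u$ along $\to$. By (C3) at $V$, it is enough to show that $su\to w$ implies that $w$ is computable. We use an inner induction on the derivation of this step.

Case (β) holds by assumption, and (@right) by the induction on $u$. In the other cases, every premise $v\in D(s,u)$ provides a computable term $v$. If $u\to^*v$, this is by (C2). If $s\to^+v$ or $su\to^+v$, the first step leads to a computable term, by assumption or by the inner induction, and (C2) handles the remaining steps. This settles (@sub) and (@app). For (@cst), apply (C4) at the type of $w$, which is $\le_{\mathbb T}V$.

This proves (∗), hence (C3).

For (C4), note that $t$ is computable, by taking $u=x$. We may thus reason by induction on $t$ along $\to^+$. By (∗), it is enough to show that the reducts of $\lambda x\,t$ are computable, which we do by an inner induction on derivations.

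- (η) Here $t=t'x$, and $t'u$ is computable for all computable $u$. So $t'$ is computable.
- (λsub) By (C2).
- (λlam) By Lemma 7(1) and (C2), $v$ satisfies the hypothesis of (C4). If $\tau(v)=V$, use the induction on $t$. Otherwise use (C4) at the smaller type of $\lambda x\,v$.
- (λcst) The term $v$ is computable by the inner induction and (C2). The type of $\lambda y\,v$ differs from $T$, so it is smaller and (C4) applies to it. ∎

### 3.3 Size ordering

Fix a regular cardinal $\kappa$ greater than the number of terms. To each class $K$ we attach a well-ordered set $W$. If $K$ is algebraic, $W$ is the algebra obtained from $A_K$ by Lemma 4. If $K$ is plain, $W=\kappa$. In both cases (W2) holds.

As in [3, 4], the size of a term is the stage at which it becomes computable. The difference is that $K$-headed terms have to wait for the stage prescribed by $W$. All the notions below depend on $K$ and $N$.

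**Definition 10 (Size).** We proceed by induction on the group $S$, then on $\alpha\in W$. Let $I^{<\alpha}$ be $\bigcup_{\beta<\alpha}I^\beta$ on $S$, and $I_N$ below $S$. For $\mathsf B\in S$, let $I^\alpha(\mathsf B)$ be the set of $t\in F_N(I^{<\alpha})(\mathsf B)$ that, when $K$ is algebraic, also satisfy
$$f_W(o(t_1),\dots,o(t_n))\le\alpha\quad\text{for every decomposition }t=f(\vec t)\text{ with }f\in K.\tag{2}$$
The *size* $o(t)$ is the least $\alpha$ such that $t\in I^\alpha(\mathsf B)$.

The sizes in (2) are already defined. Indeed each $t_i$ is accessible, so either it belongs to an earlier stage, or it is a computable term of a lower group, to which the next lemma applies.

**Lemma 11.** On every group, $I_N=\bigcup_{\alpha\in W}I^\alpha$.

**Proof.** By monotonicity of $F_N$, the stages increase and are included in $I_N$. Let $X$ be their union. There are fewer than $\kappa$ terms, so by (W2) we have $X=I^{<\alpha}$ for all large enough $\alpha$. A term of $F_N(X)$ has fewer than $\kappa$ decompositions, so it satisfies (2) for all large enough $\alpha$. Hence $F_N(X)\subseteq X$, and therefore $I_N\subseteq X$. ∎

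The *norm* of a computable term $t:\vec U\Rightarrow\mathsf B$ is the pair
$$\|t\|=\big(\text{the group of }\mathsf B,\ \min\{o(t\vec v)\mid\vec v:\vec U\text{ computable}\}\big).$$
Norms are ordered lexicographically, which is well-founded. For $t$ of arrow type, $\|t\|$ is the minimum of $\|tu\|$ over the computable terms $u$.

**Lemma 12.** Let $t$ be computable.

1. If $t\to t'$, then $\|t\|>\|t'\|$.
2. If $t=g(\vec a)$, $i\in\mathrm{Acc}(g)$, the terms $\vec b$ are computable and $a_i\vec b$ is well-typed, then $a_i\vec b$ is computable and $\|t\|>\|a_i\vec b\|$.

**Proof.** 1. We use induction on the structure of $\tau(t)$. At a base type, a reduct of the same type belongs to an earlier stage, and any other reduct has a smaller group by (T4). At an arrow type, choose $u$ with $\|t\|=\|tu\|$. By Lemma 7(3) and induction, either $\|tu\|>\|t'\|$ or $\|tu\|>\|t'u\|\ge\|t'\|$.

2. The term $a_i$ is computable by the fixpoint equation, hence so is $a_i\vec b$. Let $a_i:\vec U\Rightarrow\mathsf C$, let $S$ be the group of $\tau(t)$ and let $\alpha=o(t)$. If $\mathsf C$ is below $S$, we are done. Otherwise $\mathsf C\in S$. The types of $S$ occur only negatively in each $U_j$, so $[\![U_j]\!]_{I_N}\subseteq[\![U_j]\!]_{I^{<\alpha}}$. Complete $\vec b$ with variables $\vec y$. Since $a_i\in[\![\vec U\Rightarrow\mathsf C]\!]_{I^{<\alpha}}$, we get $a_i\vec b\,\vec y\in I^{<\alpha}(\mathsf C)$. ∎

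We now show that having size less than a given value is itself a notion of computability.

**Lemma 13 (Truncation).** Let $K$ be algebraic, $S$ a group and $\delta$ a value of $W$. Let $N'$ consist of $N$ and of the $K$-headed terms with type in $S$ that are not in $I^{<\delta}$. Then $I_{N'}=I_N$ below $S$, and $I_{N'}=I^{<\delta}$ on $S$. An $N'$-computable term of base type in or below $S$ has the same size for $N$ and for $N'$.

**Proof.** Below $S$, the definitions for $N$ and $N'$ coincide. On $S$, the stages for $N$ and $N'$ coincide at each $\alpha<\delta$, by induction on $\alpha$, because $I^\alpha$ is disjoint from $N'$. Thus $I^{<\delta}\subseteq I_{N'}$, with the same sizes.

For the converse, it suffices to show that $F_{N'}(I^{<\delta})\subseteq I^{<\delta}$. Applying (W3) to the sizes of the terms in $I^{<\delta}$ with type in $S$, we find $\alpha<\delta$ such that $I^{<\delta}=I^{<\alpha}$. Let $t\in F_{N'}(I^{<\delta})$. If $t$ is $K$-headed, then $t\in I^{<\delta}$ because $t\notin N'$. Otherwise (2) is vacuous and $t\in F_N(I^{<\alpha})$, so $t\in I^\alpha\subseteq I^{<\delta}$. ∎

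## 4 Higher-order case

**Definition 14 (Computability closure).** Let $R$ be a set of rules and $s$ a $K$-headed term. The set $\mathrm{CC}=\mathrm{CC}_R(s)$ and the relation ${\rhd}={\rhd_R^s}$ are defined by mutual induction in Figures 2 and 3. We write $\unrhd$ for the reflexive closure of $\rhd$. Let $\mathrm{CR}(R)$ be the set of rules $(s,u)$ such that $u\in\mathrm{CC}_R(s)$.

---

**Figure 2: Computability closure of a $K$-headed term $s$.** All terms are well-typed.

$$
\begin{array}{lll}
(\text{arg}) & t_i\in\mathrm{CC} & \text{if }s=f(\vec t)\\
(\text{decomp}) & u_i\in\mathrm{CC} & \text{if }g(\vec u)\in\mathrm{CC},\ i\in\mathrm{Acc}(g)\\
(\text{prec}) & g(\vec u)\in\mathrm{CC} & \text{if }K>_{\mathcal F}g,\ \vec u\in\mathrm{CC}\\
(\text{red}) & v\in\mathrm{CC} & \text{if }u\in\mathrm{CC},\ u\to_Rv\\
(\text{app}) & uv\in\mathrm{CC} & \text{if }u,v\in\mathrm{CC}\\
(\text{var}) & x\in\mathrm{CC} & \text{if }x\notin\mathrm{FV}(s)\\
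(\text{lam}) & \lambda x\,u\in\mathrm{CC} & \text{if }u\in\mathrm{CC},\ x\notin\mathrm{FV}(s)\\
(\text{call}) & g(\vec u)\in\mathrm{CC} & \text{if }K\text{ is plain},\ s=f(\vec t),\ g\in K,\ \vec u\in\mathrm{CC},\ \vec t\rhd_{\rm stat}\vec u\\
(\text{alg}) & r[\vec b]\in\mathrm{CC} & \text{if }K\text{ is algebraic},\ s=l[\vec a],\ a_i\unrhd b_i\text{ for all }i,\text{ and}\\
&&\text{either }l>_{A_K}r,\text{ or }l=_{A_K}r\text{ and }a_j\rhd b_j\text{ for some }j
\end{array}
$$

In (alg), $l$ is a non-variable $K$-term whose variables are exactly $x_1,\dots,x_n$, and $r$ is a $K$-term of the same type with variables among these. The terms $a_i$ and $b_i$ have the type of $x_i$, and $l[\vec a]$ stands for $l\{\vec x\mapsto\vec a\}$.

---

**Figure 3: Comparison of arguments.**

$$
\begin{array}{lll}
(\rhd\text{base}) & g(\vec a)\rhd a_i\vec b & \text{if }i\in\mathrm{Acc}(g),\ \vec b\in\mathrm{CC}\ \ (\vec b\text{ may be empty})\\
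(\rhd\text{lam}) & \lambda x\,a\rhd b & \text{if }a\rhd bx,\ x\notin\mathrm{FV}(b)\cup\mathrm{FV}(s)\\
(\rhd\text{red}) & a\rhd b & \text{if }a\to_Rb\\
(\rhd\text{trans}) & a\rhd c & \text{if }a\rhd b,\ b\rhd c
\end{array}
$$

---

The clause (alg) is new. The others are those of [4], adapted to fixed arities and slightly relaxed.

To prove the closure correct, fix $N$, a $K$-headed term $s$ and a substitution $\sigma$. Call a substitution $\theta$ *suitable* if it agrees with $\sigma$ on $\mathrm{FV}(s)$ and maps all other variables to $N$-computable terms. With norms taken relative to $K$ and $N$, we say that:

- the judgment $u\in\mathrm{CC}$ is *$N$-valid* if $u\theta$ is $N$-computable for all suitable $\theta$;
- the judgment $a\rhd b$ is *$N$-valid* if, for all suitable $\theta$ such that $a\theta$ is $N$-computable, $b\theta$ is $N$-computable and $\|a\theta\|>\|b\theta\|$.

If $u\in\mathrm{CC}$ is $N$-valid and $\mathrm{FV}(u)\subseteq\mathrm{FV}(s)$, then $u\sigma$ is $N$-computable, since the restriction of $\sigma$ to $\mathrm{FV}(s)$ is suitable.

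**Lemma 15.** Assume that all symbols smaller than $K$ are $N$-computable. Then every clause of Figures 2 and 3 other than (arg), (call) and (alg) preserves $N$-validity.

**Proof.**

- (var), (app) and (prec) hold by definition and by assumption.
- (decomp) and (▷base) follow from Lemma 12(2).
- (red) and (▷red) follow from Lemma 7(1), (C2) and Lemma 12(1).
- (▷trans) follows from the transitivity of the ordering on norms.

For the last two clauses, let $\theta$ be suitable. For a computable $w$, let $\theta_w$ be $\theta$ modified to map $x$ to $w$. It is suitable because $x\notin\mathrm{FV}(s)$.

- (lam) Every $u\theta_w$ is computable, so $(\lambda x\,u)\theta$ is computable by (C4).
- (▷lam) Let $t=(\lambda x\,a)\theta$ be computable. For every computable $w$ we have $tw\to a\theta_w$, so $a\theta_w$ is computable. By the premise, $(b\theta)w=(bx)\theta_w$ is computable, and $\|tw\|>\|a\theta_w\|>\|(b\theta)w\|$. Hence $b\theta$ is computable. Choosing $w$ with $\|tw\|=\|t\|$ gives $\|t\|>\|b\theta\|$. ∎

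**Lemma 16.** Assume that $R\subseteq\mathrm{CR}(R)$. Let $K$ be a class, and let $N$ contain no term headed by a symbol $\le_{\mathcal F}K$. Then every symbol of $K$ is $N$-computable.

**Proof.** We use induction on $K$ along the precedence, for all $N$ at once (H1). The only steps from a symbol-headed term are (fun) and (rule).

**Plain classes.** We prove that $t=f(\vec t)$ is computable for all $f\in K$ and computable $\vec t$, by induction on the tuple of norms of $\vec t$, ordered by the status of $K$ (H2).

It suffices to show that the reducts of $t$ are computable. At an arrow type, this is (C3). At a base type, it follows from the fixpoint equation, since $t\notin N$ and its only decomposition has computable arguments.

For a step (fun), use (C2), Lemma 12(1) and (H2).

For a step (rule), we have $t=s\sigma\to u\sigma$ with $u\in\mathrm{CC}_R(s)$. The clause (arg) is valid because the $t_i$ are computable. If the premises of an instance of (call) are valid and $\theta$ is suitable, the terms $\vec u\theta$ are computable and their tuple of norms is smaller than that of $\vec t$. So the conclusion is valid by (H2). By (H1) and Lemma 15, all derivable judgments are valid. Thus $u\sigma$ is computable.

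**Algebraic classes.** Let $L$ be the set of terms $p[\vec c]$ where $p$ is a $K$-term, possibly a variable, and the $c_i$ are $N$-computable terms of base type that are not $K$-headed. Define the *weight* of such a term by
$$w(p[\vec c])=p_W(o(c_1),\dots,o(c_n)).$$

Membership in $L$ and weight do not depend on the representative modulo $E$. An equational step inside some $c_i$ does not change its equivalence class. Any other step uses an equation $l=r$ of $E_K$ at a non-variable position of $p$. It preserves the set of the $c_i$ because $l$ and $r$ have the same variables, and it preserves the weight by (W1). Consequently, for $f\in K$,
$$f(\vec t)\in L\iff\vec t\in L,\qquad\text{and then}\quad w(f(\vec t))=f_W(w(t_1),\dots,w(t_n)).\tag{3}$$

We first observe that
$$\text{every $N$-computable term $t$ of base type is in $L$, and }w(t)\le o(t).\tag{4}$$
This is by induction on a representative of $t$, and is clear if $t$ is not $K$-headed. If $t=f(\vec t)$ with $f\in K$, the $t_i$ are accessible, hence computable. By (3), induction and (2), we get $w(t)\le f_W(o(t_1),\dots,o(t_n))\le o(t)$.

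By (3) and (4), the lemma follows from this claim:

> Every $t\in L$ is $N$-computable, and $o(t)=w(t)$.

We prove it by induction on $\delta=w(t)$ (H3). We may assume that $t$ is $K$-headed, so that $\delta$ is a value of $W$. Let $\mathsf B$ be the type of $t$ and $S$ its group. Let $N'$ be the set given by Lemma 13 for $S$ and $\delta$. By (H3) and Lemma 13:
$$\text{if $v\in L$ has its type in or below $S$ and $w(v)<\delta$, then $v$ is $N'$-computable and $o(v)=w(v)$.}\tag{5}$$

In every decomposition $t=f(\vec t)$ we have $w(t_i)<\delta$. So the $t_i$ are $N'$-computable and $f_W(o(t_1),\dots,o(t_n))=\delta$. We now show that every reduct $t'$ of $t$ is $N'$-computable.

*Step (fun).* Here $t'$ is obtained from some decomposition of $t$ by a type-preserving step $t_i\to t_i'$. By (C2), (4) and Lemma 12(1), we have $t'_i\in L$ and $w(t_i')\le o(t_i')<o(t_i)=w(t_i)$. Hence $t'\in L$ and $w(t')<\delta$, and (5) applies.

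*Step (rule).* Here $t=s\sigma$ and $t'=u\sigma$, where $s$ is $K$-headed and $u\in\mathrm{CC}_R(s)$. We show that all derivable judgments are $N'$-valid. The set $N'$ contains no term headed by a symbol smaller than $K$. By (H1) **applied to $N'$**, these symbols are $N'$-computable. By Lemma 15, only (arg) and (alg) remain to be checked.

The clause (arg) is valid because each decomposition of $s$ yields a decomposition of $t$.

Consider an instance of (alg) with valid premises, and a suitable $\theta$. Then $t=l[\vec a\theta]$. Since $l$ is not a variable and contains $x_i$, the term $a_i\theta$ is in $L$, has weight less than $\delta$, and has its type in or below $S$. By (5), it is $N'$-computable and $o(a_i\theta)=w(a_i\theta)$.

By the premises, $b_i\theta$ is $N'$-computable too. By Lemma 13, both terms are $N$-computable and have the same sizes for $N$ and $N'$. As they have the same base type, their norms compare as their sizes. With (4) we obtain $b_i\theta\in L$ and
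$$w(b_i\theta)\le o(b_i\theta)\le o(a_i\theta)=w(a_i\theta),$$
where the middle inequality is strict if $a_i\rhd b_i$ is a premise.

In both alternatives of (alg), property (W1) and strict monotonicity now give $w(r[\vec b\theta])<w(l[\vec a\theta])=\delta$. By (5), $r[\vec b\theta]$ is $N'$-computable. This completes the case (rule).

We have shown that the arguments and the reducts of $t$ are $N'$-computable. Their types contain only base types in or below $S$, where $I_{N'}=I^{<\delta}$. Since $t\notin N$, it follows that $t\in F_N(I^{<\delta})(\mathsf B)$. Moreover (2) holds with $\alpha=\delta$. So $t\in I^\delta(\mathsf B)$, that is, $t$ is $N$-computable and $o(t)\le\delta$. Equality follows from (4). ∎

The operator $\mathrm{CR}$ is monotone on sets of rules, so it has a least fixpoint $R_\infty$.

**Definition 17 (Algebraic computability ordering).** The ordering $>_{\rm aco}$ is the transitive closure of $\to_{R_\infty}$.

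**Theorem 18.** Let the statuses be as in Definition 2, with algebraic symbols having a result of base type and only accessible arguments of base type. Then $>_{\rm aco}$ is a well-founded ordering on terms modulo $E$. It contains β- and η-reduction, is stable by substitution, and is stable by context on pairs of terms of the same type.

In particular, let $\mathcal R$ be a set of type-preserving rewrite rules included in $>_{\rm aco}$. Then there is no infinite sequence of β-, η- and $\mathcal R$-steps, even when arbitrary $E$-conversions are allowed between steps.

**Proof.** Take $R=R_\infty$ and $N=\emptyset$. By Lemma 16, every symbol is computable. By induction on a representative of $t$, using (C4) for abstractions, $t\theta$ is computable for every term $t$ and every substitution $\theta$ of computable terms. Taking the identity for $\theta$ and applying (C1) gives well-foundedness.

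Stability follows from Lemma 7. For contexts, note that types never increase, so a sequence of steps between two terms of the same type stays in that type. ∎

**Example 1 (Process algebra modulo AC).** We extend the example of [16] used in [4]. Take $\mathsf D<_{\mathcal B}\mathsf P$, the symbol $\Sigma:(\mathsf D\Rightarrow\mathsf P)\to\mathsf P$, and binary symbols on $\mathsf P$ for choice ($+$), communication ($\mid$) and sequence ($\cdot$). Choice and communication are AC. The rules are:
$$
\begin{array}{ll}
x+x\to x & \Sigma(P)+\Sigma(Q)\to\Sigma(\lambda y\,(Py+Qy))\\
(x+y)\mid z\to(x\mid z)+(y\mid z)\qquad & \Sigma(P)\mid x\to\Sigma(\lambda y\,(Py\mid x))\\
(x+y)\cdot z\to x\cdot z+y\cdot z & \Sigma(P)\cdot x\to\Sigma(\lambda y\,(Py\cdot x))\\
(x\cdot y)\cdot z\to x\cdot(y\cdot z)
\end{array}
$$
Put sequence and communication above $+$, and $+$ above $\Sigma$. Sequence has the left-to-right lexicographic status. Each AC symbol forms an algebraic class, interpreted by addition.

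Consider $s=\Sigma(P)+\Sigma(Q)$. By (var) and (▷base), $\Sigma(P)\rhd Py$ and $\Sigma(Q)\rhd Qy$. By (alg) with $l=r=x_1+x_2$, we get $Py+Qy\in\mathrm{CC}$. We conclude by (lam) and (prec). The rules for communication are handled in the same way, using also $x+y\rhd x$ and $x+y\rhd y$. The rules for sequence use (decomp), (app) and (call), and $x+x\to x$ uses (arg).

So the system terminates together with βη, modulo AC. Gödel's recursors of all types can be added as plain symbols: the rule $\mathrm{rec}(\mathrm s(n),u,F)\to F\,n\,\mathrm{rec}(n,u,F)$ follows from (arg), (decomp), (call) and (app).

**Example 2 (Distributivity as an equation).** Keep $\Sigma$ as above. Let $K=\{+,\times\}$ be interpreted by addition and multiplication on the integers $\ge2$. Let $E_K$ consist of AC for both symbols and the non-linear equation $x\times(y+z)=x\times y+x\times z$. With $\Sigma$ and $0$ below $K$, the same derivations orient
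$$x+0\to x,\qquad x\times0\to0,$$
$$\Sigma(P)\times x\to\Sigma(\lambda y\,(Py\times x)),\qquad\Sigma(P)+\Sigma(Q)\to\Sigma(\lambda y\,(Py+Qy)).$$
These rules therefore terminate with βη even if products may be freely expanded and factored between steps.

**Example 3 (Totality cannot be dropped).** Theorem 18 fails if Definition 1 asks only for a well-founded partial ordering. The counterexample is first-order, has $E=\emptyset$, and is in the style of Toyama's [18]. Let $K=\{a,b,p,q,e,h\}$ and consider the system $\mathcal Q$:
$$p\to a,\quad p\to b,\quad q\to a,\quad q\to b,\quad e(x,x)\to h(x,x),\quad h(a,b)\to e(p,q).$$
Its steps only relabel nodes, and the first five rules decrease the number of occurrences of $p$, $q$ and $e$. An infinite derivation would thus use the last rule twice at the same position. This is impossible, since the only $h$-headed terms reachable from $e(p,q)$ are $h(a,a)$ and $h(b,b)$.

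Order ground $K$-terms by $t>u$ if $t$ has more symbols than $u$, or if $t$ rewrites to $u$ in one or more $\mathcal Q$-steps. This structure orients $\mathcal Q$ and meets every requirement of Definition 1 except totality.

Now take a binary symbol $g<_{\mathcal F}K$ and let $c=g(a,b)$. By (alg) and (prec), $p>_{\rm aco}c$ and $q>_{\rm aco}c$. This gives the cycle
$$h(a,b)>_{\rm aco}e(p,q)>_{\rm aco}e(c,c)>_{\rm aco}h(c,c)>_{\rm aco}h(a,b).$$

## 5 Comparison with HORCO and CPO

Our setting departs from [4] in two ways, because the definition given there, read literally, admits cycles.

First, accessibility in [4] constrains only the occurrences of the result type. Take $c:(\mathsf A\Rightarrow\mathsf B)\to\mathsf B$, $d:\mathsf B\to\mathsf A$ and $p:\mathsf A\times\mathsf A\to\mathsf B$. The arguments of $c$ and $d$ are then both accessible, so $p(d(c(F)),x)>Fx$. With $\omega=\lambda x\,p(x,x)$ and $t=d(c(\omega))$, we get $p(t,t)>\omega t\to_\beta p(t,t)$. An ordering on base types, as in [7] and Definition 5, rules this out.

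Second, [4] compares partial applications. Let $f$ be a curried binary symbol with multiset status, and take constants $a>_{\mathcal F}b>_{\mathcal F}c$. Then $fa>\lambda y\,fba$ and $fba>fac$. Hence $fac>(\lambda y\,fba)c\to_\beta fba>fac$. Fixed arities, as in [7, 12], rule this out.

By $>_{\rm horco}$ we therefore mean the relation of [4] read with the terms and accessible arguments of Section 3. It is the closure by context of the least fixpoint of an operator $\mathrm{CR}_0$, which is $\mathrm{CR}$ with the following restrictions:

- there is no clause (alg);
- all rules are type-preserving;
- $\to_R$ is replaced by ordinary β- and $R$-rewriting;
- only some instances of the clauses of Figure 3 are allowed.

Core CPO [7, Definition 5.1] is the relation $\succ_\tau$ recalled in Figure 4. It contains monomorphic HORPO [7, Section 5.4]. The set $X$ is always empty when the left-hand side is an application or an abstraction [7, Section 5.1], so we omit it there.

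---

**Figure 4: Core CPO.** We write $\succ$ for $\succ^\emptyset$, and $s\succ_\tau v$ if $s\succ v$ and $\tau(s)\ge_{\mathbb T}\tau(v)$. Bound variables are chosen fresh.

$$
\begin{array}{lll}
(1) & f(\vec t)\succ^Xv & \text{if }t_i\succeq_\tau v\text{ for some }i\\
(2) & f(\vec t)\succ^Xg(\vec u) & \text{if }f\simeq_{\mathcal F}g,\ f(\vec t)\succ^Xu_j\text{ for all }j,\ \vec t\,(\succ_\tau)_{\rm stat}\,\vec u\\
(3) & f(\vec t)\succ^Xg(\vec u) & \text{if }f>_{\mathcal F}g,\ f(\vec t)\succ^Xu_j\text{ for all }j\\
(4) & f(\vec t)\succ^Xuv & \text{if }f(\vec t)\succ^Xu,\ f(\vec t)\succ^Xv\\
(5) & f(\vec t)\succ^X\lambda y\,v & \text{if }f(\vec t)\succ^{X\cup\{y\}}v\\
(6) & f(\vec t)\succ^Xy & \text{if }y\in X\\
(7) & tu\succ v & \text{if }t\succeq v\text{ or }u\succeq_\tau v\\
(8) & tu\succ tu' & \text{if }u\succ u'\\
(9) & tu\succ v_1v_2 & \text{if, for each }i,\ t\succ_\tau v_i\text{ or }u\succeq_\tau v_i\text{ or }tu\succ_\tau v_i\\
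(10) & tu\succ\lambda y\,v & \text{if }tu\succ v\\
(11) & (\lambda x\,t)u\succ v & \text{if }t\{x\mapsto u\}\succeq v\\
(12) & \lambda x\,t\succ v & \text{if }t\succeq_\tau v,\ x\notin\mathrm{FV}(v)\\
(13) & \lambda x\,t\succ\lambda x\,v & \text{if }t\succ v\\
(14) & \lambda x\,t\succ\lambda y\,v & \text{if }\lambda x\,t\succ v,\ \tau(x)\ne\tau(y)\\
(15) & \lambda x\,(tx)\succ v & \text{if }t\succeq v,\ x\notin\mathrm{FV}(t)
\end{array}
$$

---

**Theorem 19.** For the same precedence, plain statuses and orderings on types, $>_{\rm aco}$ contains:

1. every rule $(l,r)$ between $K$-terms of the same type such that $K$ is algebraic and $l>_{A_K}r$;
2. the relation $>_{\rm horco}$, with (call) used on plain classes;
3. core CPO, with its clause (2) used on plain classes.

When all classes are plain, $>_{\rm aco}$ thus contains the whole of $>_{\rm horco}$, core CPO and monomorphic HORPO.

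**Proof.** 1. Apply (alg) with $\vec a=\vec b=\vec x$.

2. Let $R_1$ be the set of type-preserving rules of $R_\infty$. By Lemma 7(2), ordinary β- and $R_1$-steps are $\to_{R_1}$-steps. Hence $\mathrm{CR}_0(R_1)\subseteq\mathrm{CR}(R_1)\subseteq R_\infty$, and so $\mathrm{CR}_0(R_1)\subseteq R_1$. The least fixpoint of $\mathrm{CR}_0$ is therefore included in $R_1$, and its closure by context is included in $>_{\rm aco}$.

3. By induction on derivations, $s\succ^Xv$ implies $\mathrm{FV}(v)\subseteq\mathrm{FV}(s)\cup X$. We prove the following two statements together, again by induction on derivations.

- (a) If $s$ is symbol-headed, $X\cap\mathrm{FV}(s)=\emptyset$ and $s\succ^Xv$, then $v\in\mathrm{CC}_{R_\infty}(s)$.
- (b) If $s\succ_\tau v$, then $s>_{\rm aco}v$.

For (a), clause (1) follows from (arg), (b) and (red). Clause (2) follows from (call), since $\rhd$ is transitive and contains $>_{\rm aco}$. Clauses (3) to (6) follow from (prec), (app), (lam) and (var) respectively.

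For (b), if $s$ is symbol-headed, then (a) gives $(s,v)\in\mathrm{CR}(R_\infty)=R_\infty$. Otherwise the last clause is one of (7) to (15). We first check that the premises stated without a type condition satisfy it anyway, so that the induction hypothesis applies to them.

- In (7), $\tau(t)>_{\mathbb T}\tau(tu)\ge_{\mathbb T}\tau(v)$. In particular $t\ne v$.
- In (8), $u$ and $u'$ have the same type.
- In (10) and (14), $\tau(s)\ge_{\mathbb T}\tau(\lambda y\,v)>_{\mathbb T}\tau(v)$. Moreover $y\notin\mathrm{FV}(v)$, since $y$ is fresh.
- In (11) and (15), the left-hand side of the premise has the type of $s$.
- In (13), $\tau(t)\ge_{\mathbb T}\tau(v)$ by (T3) and (T1).

Clauses (7) to (15) now follow respectively from (@sub), (@right), (@app), (@cst), (β), (λsub), (λlam), (λcst) and (η), together with transitivity. ∎

By item 1 and Section 2, taking a single algebraic class, our orderings orient every totally terminating first-order system over a finite signature. They also orient every such system that is oriented by AC-RPO with a total precedence. Our last example shows that algebraic statuses add power even when $E=\emptyset$.

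**Example 4 (Weights).** Take $\Sigma$ as in Example 1, symbols $f,g:\mathsf P\to\mathsf P$, and the rules
$$g(x)\to f(f(x)),\qquad f(f(f(x)))\to g(x),\qquad g(\Sigma(P))\to\Sigma(\lambda y\,f(f(Py))).$$
Put the class $\{f,g\}$ above $\Sigma$, with $f_A(n)=n+2$ and $g_A(n)=n+5$ on $\mathbb N$. The first two rules are oriented by (alg). The third is oriented by (▷base), (alg), (lam) and (prec).

No instance of $>_{\rm aco}$ with only plain classes orients the first two rules. If $f\ge_{\mathcal F}g$, then $f(f(x))>_{\rm aco}g(x)$ by (prec) or (call), which excludes the first rule by Theorem 18. Otherwise, extend the precedence so that $g>_{\mathcal F}f$. This preserves the classes and well-foundedness, and can only enlarge the ordering. Then $g(x)>_{\rm aco}f(f(f(x)))$, which excludes the second rule. By Theorem 19, no instance of HORCO, core CPO or HORPO orients this system, even after transitive closure.

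## 6 Conclusion

Any well-ordered, strictly monotone algebra with the subterm property can serve as the status of a finite class of first-order symbols with accessible arguments. The fixpoint of the computability closure is then well-founded modulo the equations of these algebras. This gives a common extension of the corrected HORCO and of core CPO that accepts AC symbols on base types anywhere in the precedence. Example 3 shows that partially ordered algebras cannot be allowed in general.

Several questions remain open. We have not treated algebraic symbols with functional arguments or results, equations involving binders, or the basic subterms and small symbols of [7]. Also, like HORCO, our ordering is not syntax-directed. Any restriction of it is sound for termination proofs by Theorem 18, and it would be useful to find an efficient one.
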